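\documentclass[11pt, leqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\Ex}{\operatorname{\mathbb{E}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\TT}{\mathcal{T}}

\begin{document}

\title{Two-Sided Exponential Inequalities for\\
Beta Distribution Functions of a Matrix Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $\bB$ be a real $m\times m$ beta matrix with integer degrees of freedom $n_1\ge1$ and $n_2\ge m+1$. We show that for every symmetric matrix $0<X\le I$,
\[
	\exp\bigl(-J(X)-C\sqrt{1+J(X)}\bigr) \ \le \ P(\bB\le X) \ \le \ \exp(-J(X)) ,
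\]
where $C$ is a universal constant. The exponent $J(X)$ has a closed form in terms of two scalars which solve two algebraic equations. The order of the square root term is optimal. The same bounds follow for the lower tail of the largest eigenvalue of a Gaussian sample covariance matrix with arbitrary population covariance, and for the type~II error of Roy's largest root test for two covariance matrices under arbitrary alternatives.
\end{abstract}

\paragraph{MSC2020 subject classifications:} Primary 60E15; 62H10, Secondary 60B20; 33C70.

\section{Introduction}

Let $Z_1\in\R^{m\times n_1}$ and $Z_2\in\R^{m\times n_2}$ have independent standard Gaussian entries, and put $W_i:=Z_iZ_i^\top$. Throughout we assume that
\[
	n_1\ge1, \quad n_2\ge m+1 ,
\]
and we write $a:=n_1/2$ and $b:=n_2/2$. The beta matrix
\[
	\bB \ := \ (W_1+W_2)^{-1/2}\,W_1\,(W_1+W_2)^{-1/2} ,
\]
which is singular if $n_1<m$, has the distribution function $B_{a,b}(X):=P(\bB\le X)$, where $\le$ is the Loewner order. This function depends only on the vector $\bx=(x_1,\ldots,x_m)$ of eigenvalues of $X$. Its values at multiples of the identity give the null distribution of Roy's largest root. Its other values give the distribution under alternatives.

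For $m=1$ and $\bar x:=a/(a+b)$, D\"umbgen~(1998) proved that
\begin{equation}
\label{ineq:scalar}
	B_{a,b}(x) \ \le \ \exp\bigl(-(a+b)K(\bar x,x)\bigr) \quad\text{for} \ x\le\bar x ,
\end{equation}
with the Bernoulli Kullback--Leibler divergence $K$. Henzi and D\"umbgen~(2023) sharpened \eqref{ineq:scalar}; see also Perrault~(2025). They also bounded $B_{a,b}$ from both sides by inserting trial functions into its differential equation. Here we carry out such a programme for arbitrary $m$ and $X$.

Much is known when $X$ is a multiple of the identity, because only the eigenvalues of $\bB$ matter then. For large deviations in this and related invariant ensembles, see Vivo et al.~(2007), Borot et al.~(2011) and Wang and Zeng~(2026). For the Hermite and Laguerre ensembles, Ledoux and Rider~(2010) proved tail inequalities of the right order, and Baslingker et al.~(2024) obtained the leading constants in certain ranges of moderate deviations.

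For general $X$ there are Laplace approximations (Butler and Wood, 2002) and numerical methods (Hashiguchi et al., 2018). For Wishart matrices with general covariance there are Tracy--Widom limits under regularity conditions on the population spectrum (Lee and Schnelli, 2016). There is also a large deviation principle whose rate involves an infinite-dimensional variational problem (Guionnet and Zeitouni, 2002). We are not aware of an explicit exponent for general $X$, or of matching bounds for finite $m$.

Section~\ref{sec:exponent} defines the exponent $J$. Section~\ref{sec:inequalities} contains the inequalities and their consequences for Roy's root and Wishart matrices. They require no condition on the shape of the spectrum of $X$. They concern the event that the largest root is unusually small, and they give no sharp information about $1-B_{a,b}(X)$. Section~\ref{sec:proofs} contains the proofs, which rest on a maximum principle for Muirhead's differential equation.

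\section{The exponent}
\label{sec:exponent}

Let $\TT$ be the set of all $\bx\in(0,1]^m$ such that
\begin{equation}
\label{def:T}
	\frac a\xi+\frac12\sum_{j=1}^m\frac1{x_j-\xi} \ \le \ \frac b{1-\xi}
	\quad\text{for some} \ \xi\in\bigl(0,\min_jx_j\bigr) .
\end{equation}
We set $J:=0$ on $\TT$. For $p>q>0$, the formula
\begin{equation}
\label{def:z}
	x \ = \ \frac{q(z+p)(1-pz)}{p(z+q)(1-qz)}
\end{equation}
defines a decreasing bijection between $z\in[0,1/p)$ and $x\in(0,1]$. Let $z_j$ correspond to $x_j$. With $b_o:=b-m/2\ge1/2$, consider the signed measure
\[
	\nu \ := \ \frac12\sum_{j=1}^m\delta_{z_j}-a\,\delta_{-p}+(a+b_o)\,\delta_{-q} .
\]

\begin{Lemma}
\label{lem:pq}
For each $\bx\in(0,1]^m\setminus\TT$ there is exactly one pair $p>q>0$ such that
\begin{equation}
\label{eq:pq}
	\mu_1:=\int\frac{t}{1+t^2}\,\nu(\d t)=0
	\quad\text{and}\quad
	\mu_2:=\int\frac{t^2}{1+t^2}\,\nu(\d t)=0 .
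\end{equation}
\end{Lemma}

The proof identifies this pair with the saddle point of a convex-concave function of two variables. With this choice of $(p,q)$, we define the finite sum
\begin{equation}
\label{def:J}
	J(X) \ = \ J(\bx) \ := \ \iint\log(1+tt')\,\nu(\d t)\,\nu(\d t') .
\end{equation}
The form of \eqref{def:z} and \eqref{def:J} is suggested by the formal solutions of matrix models in an external field by Br\'ezin and Gross~(1980) and Chekhov and Makeenko~(1992).

\section{Exponential inequalities}
\label{sec:inequalities}

\begin{Theorem}
\label{thm:main}
There is a universal constant $C$ such that for all integers $m,n_1\ge1$ and $n_2\ge m+1$ and all symmetric matrices $0<X\le I$,
\[
	J(X) \ \le \ -\log B_{a,b}(X) \ \le \ J(X)+C\sqrt{1+J(X)} .
\]
\end{Theorem}

In particular, $-\log B_{a,b}(X)/J(X)\to1$ along any sequence of dimensions, parameters and arguments for which $B_{a,b}(X)\to0$. If also $n_1\ge m+1$, the theorem applies to $P(\bB\ge X)=B_{b,a}(I-X)$ for $0\le X<I$.

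\begin{Remark}[Comparison with \eqref{ineq:scalar}]
\label{rem:scalar}
The exponent satisfies
\[
	J(\bx) \ \ge \ (a+b)\sum_{j:\,x_j<\bar x}K(\bar x,x_j) .
\]
Thus for $m=1$, Theorem~\ref{thm:main} contains \eqref{ineq:scalar} for our parameters $a,b$.
\end{Remark}

\begin{Corollary}
\label{cor:Roy}
Let $V_1,V_2$ be independent $m\times m$ Wishart matrices with $n_1\ge1$ and $n_2\ge m+1$ degrees of freedom and positive definite covariances $\Sigma_1,\Sigma_2$. Let $\lambda_1,\ldots,\lambda_m$ be the eigenvalues of $\Sigma_1\Sigma_2^{-1}$. For $\ell>0$ and $x_j:=\ell/(\ell+\lambda_j)$,
\[
	J(\bx) \ \le \ -\log P\bigl(\lambda_{\max}(V_1V_2^{-1})\le\ell\bigr)
	\ \le \ J(\bx)+C\sqrt{1+J(\bx)} .
\]
\end{Corollary}

\paragraph{Wishart distributions.}
Letting $b\to\infty$ leads to bounds for a single sample covariance matrix. The ratio of dimension and sample size is unrestricted, and so are the number and size of outlying population eigenvalues.

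\begin{Corollary}
\label{cor:Wishart}
Let $V$ be a Wishart matrix with $n\ge1$ degrees of freedom whose covariance has eigenvalues $\lambda_1\ge\cdots\ge\lambda_m>0$, and let
\[
	0 \ < \ \ell \ < \ \ell_* \ := \ \min_{0<s<1/\lambda_1}
	\Bigl(\frac ns+\sum_j\frac{\lambda_j}{1-s\lambda_j}\Bigr) .
\]
For $p,h>0$ define $z_j>0$ by $\ell/\lambda_j=h(1/z_j-z_j+1/p-p)$. Exactly one pair $(p,h)$ satisfies
\[
	\sum_j\frac{z_j}{1+z_j^2}+\frac{np}{1+p^2}=h , \qquad
	\sum_j\frac{z_j^2}{1+z_j^2}=\frac{np^2}{1+p^2} .
\]
For this pair, let
\begin{align*}
	4J \ := \ &\sum_{i,j}\log(1+z_iz_j)-2n\sum_j\log(1-pz_j)+n^2\log(1+p^2) \\
	&- \ 2h\Bigl(np+\sum_jz_j\Bigr)+h^2 .
\end{align*}
Then $J\le-\log P(\lambda_{\max}(V)\le\ell)\le J+C\sqrt{1+J}$.
\end{Corollary}

\begin{Remark}[Optimality]
Take $m=n$, all $\lambda_j=1$ and $\ell=4nv$ with $0<v<1$. Then $z_j=p$, $h=2np/(1+p^2)$ and $v=(1-p^2)/(1+p^2)$, so
\[
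	J \ = \ \frac{n^2}2\int_v^1\frac{(1-t)^2}t\,\d t .
\]
If $\ell=4n-2^{4/3}n^{1/3}s$ with $s>0$ and $n\to\infty$, then $J\to s^3/24$, and the probability tends to the Tracy--Widom value $F_1(-s)$ (Johnstone, 2001). By Baik et al.~(2008),
\[
	-\log F_1(-s) \ = \ \frac{s^3}{24}+\frac{s^{3/2}}{3\sqrt2}+O(\log s)
	\quad\text{as} \ s\to\infty .
\]
Hence $C\sqrt{1+J}$ cannot be replaced with a function of order $o(\sqrt J)$, either in Corollary~\ref{cor:Wishart} or in Theorem~\ref{thm:main}.
\end{Remark}

\section{Proofs}
\label{sec:proofs}

We write $F(\bx):=B_{a,b}(\mathrm{diag}(\bx))$, and $C$ denotes varying universal constants. The function $F$ solves a linear differential equation, of which $e^{-J}$ turns out to be a supersolution. To obtain subsolutions, we slightly reduce the weight of the smallest eigenvalue.

So let $w_1=w\in[1/4,1/2]$, $w_j=1/2$ for $j\ge2$, and
\[
	\nu:=\sum_jw_j\delta_{z_j}-a\delta_{-p}+(a+b_o)\delta_{-q} , \qquad
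	b_w:=\nu(\R)=b_o+\sum_jw_j\le b .
\]
Define $\TT_w$ by \eqref{def:T} with $w_j$ and $b_w$ in place of $1/2$ and $b$, and define $J_w$ accordingly. The substitution $\xi=1/(1+s_0)$ shows that $\bx\in\TT_w$ if and only if there are $s_0>0$ and $s_1,\ldots,s_m\ge0$ with
\begin{equation}
\label{eq:s}
	1-x_j \ = \ \frac{s_0}{1+s_0}\,\frac{s_j}{1+s_j} \quad (1\le j\le m)
\end{equation}
and $as_0+\sum_jw_js_j\le b_o$. In particular, $\TT_w$ contains a neighbourhood of $\mathbf1:=(1,\ldots,1)$ which does not depend on $w$.

We put $\sigma:=x(1-x)$, $y:=x/(1-x)$ and $D:=\sigma\,\d/\d x$. A subscript $j$ refers to $x=x_j$. Formula \eqref{def:z} is equivalent to
\begin{equation}
\label{eq:y}
	y \ = \ y(z) \ := \ y_o+r(1/z-z) , \quad
	r:=\frac{pq}{(p-q)(1+pq)} , \quad y_o:=r(1/p-p) .
\end{equation}
Here $y(-p)=0$ and $y(-q)=-1$. Finally, let
\[
	c_j:=\frac{(z_j+p)(z_j+q)}{1+z_j^2} , \quad
	N(z):=\sum_jw_jc_j\frac{zz_j}{1+zz_j} , \quad
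	u:=\frac{(z+p)N(z)}{p(1-qz)} .
\]
We regard $u$ as a function of $z$ or $x$, with $\nu$ held fixed. It is positive for $x<1$ and increasing in $z$, so $Du\le0$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:pq}]
We treat general $w$ and $\bx\ne\mathbf1$. For $\alpha\ge0$ and $0\le\gamma\le b_w$, let $\tau=\tau(x,\alpha,\gamma)\in[0,\alpha]$ be the largest root of
\[
	(1-x)(\alpha-\tau)(\tau+\gamma) \ = \ x(b_w\tau-\alpha\gamma) ,
\]
and set $S(\alpha,\gamma):=\sum_jw_j\tau(x_j,\alpha,\gamma)-(\alpha-a)\gamma$. Interior points $(\alpha,\gamma)$ correspond bijectively to pairs $p>q>0$ via
\[
	\alpha=\frac{b_wq}{p-q} , \quad \gamma=\frac{b_wpq}{1+pq} ,
	\quad\text{and then}\quad \tau=\gamma\,\frac{z+q}{p-q} .
\]
Implicit differentiation gives
\[
	\partial_\alpha\tau=\frac{(z+p)(z+q)}{(1+pq)(1+z^2)}>0 , \qquad
	\partial_\gamma\tau=\frac{(z+q)(1-pz)}{(p-q)(1+z^2)}>0 .
\]
Since $\int(1+t^2)^{-1}\nu(\d t)=b_w-\mu_2$, it follows that
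\begin{align}
\label{eq:Salpha}
	(1+pq)\,\partial_\alpha S \ &= \ \sum_jw_jc_j-b_wpq \ = \ (p+q)\mu_1+(1-pq)\mu_2 , \\
\nonumber
	(p-q)\,\partial_\gamma S \ &= \ (1-pq)\mu_1-(p+q)\mu_2 .
\end{align}
So the solutions of \eqref{eq:pq} are the interior critical points of $S$. The identities
\[
	\alpha=\tau+\frac{(b_w-\gamma)x\tau}{(1-x)\tau+\gamma} , \qquad
	\gamma=\frac{(b_w+\alpha)x\tau}{\alpha-(1-x)\tau}-\tau
\]
show that $\partial_\alpha^2\tau>0>\partial_\gamma^2\tau$ for $x<1$, while $\tau=\alpha\gamma/b_w$ for $x=1$. Thus $\partial_\alpha^2S>0>\partial_\gamma^2S$ in the interior.

Note that $S(0,\gamma)=a\gamma$ and $S(\alpha,0)=\sum_jw_j(\alpha-b_wy_j)^+$. By the minimax theorem, $S$ has a saddle point $(\alpha,\gamma)$ on $[0,A]\times[0,b_w]$, and $S(\alpha,0)\le S(0,\gamma)$ bounds $\alpha$ independently of $A$. For large $A$ it is therefore a global saddle point. Every global saddle point has $\gamma\le\sum_jw_j<b_w$, because otherwise $\inf S(\cdot,\gamma)=-\infty$. Hence saddle points are locally bounded in $(\bx,w)$, their limits are saddle points, and the saddle value is continuous.

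The saddle value is nonnegative. It vanishes if and only if $S(\alpha,\cdot)\le0$ for some $\alpha$. By concavity this means that $0<\alpha<b_w\min_jy_j$ and
\[
	\partial_\gamma S(\alpha,0) \ = \ \sum_j\frac{w_j\xi}{x_j-\xi}+a-\alpha \ \le \ 0 ,
	\quad \xi:=\frac\alpha{\alpha+b_w} ,
\]
that is, $\bx\in\TT_w$. In that case, strict concavity shows that every saddle point has such an $\alpha$ and $\gamma=0$.

If $\bx\notin\TT_w$, then $\gamma=0$ is impossible because $S(0,0)=0$, and $\alpha=0$ is impossible because it would force $\gamma=b_w$. So the saddle point is interior, and it is the only critical point.
\end{proof}

This proof yields two more facts. By the implicit function theorem, $(p,q)$ is smooth in $(\bx,w)$ on the relatively open set where $\bx\notin\TT_w$. As $(\bx,w)$ approaches a point outside of that set, $\gamma\to0$ while $\alpha$ stays away from $0$ and $b_w\min_jy_j$. Then $\tau=O(\gamma)$, so
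\begin{equation}
\label{eq:edge}
	q\to0 , \qquad p,z_j=O(q) , \qquad q=O(p-q) .
\end{equation}

\begin{Lemma}
\label{lem:derivatives}
Let $\chi:=(z+p)(1-pz)/[p(1+z^2)]$. Outside of $\TT_w$,
\begin{equation}
\label{eq:DJ}
	D_jJ_w=-2w_ju_j , \qquad
	D_iD_jJ_w=\frac{2w_iw_j\chi_i\chi_jz_iz_j}{(1+z_iz_j)^2}-1_{[i=j]}\,2w_j(Du)_j ,
\end{equation}
and $\partial_i\partial_jJ_w\ge0$ for all $i,j$. On $(0,1]^m$, the function $J_w$ is continuously differentiable, with gradient zero on $\TT_w$. It is nonnegative, nonincreasing in each $x_j$ and nondecreasing in $w$, and it tends to $\infty$ as $x_1\to0$, uniformly in the other coordinates.
\end{Lemma}

\begin{proof}[\bf Proof]
Let $\hat J$ be the right-hand side of \eqref{def:J}, with $(y_o,r)$ as free parameters. Every nonzero atom $t$ of $\nu$ solves an equation $y(t)=\mathrm{const}$. Hence $r\,\partial_{y_o}t=t^2/(1+t^2)$ and $r\,\partial_rt=t(1-t^2)/(1+t^2)$, which gives
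\begin{align*}
	r\,\partial_{y_o}\hat J \ &= \ \iint\frac{tt'(t+t')}{(1+t^2)(1+t'^2)}\,\d\nu\,\d\nu \ = \ 2\mu_1\mu_2 , \\
	r\,\partial_r\hat J \ &= \ \iint\frac{2tt'(1-tt')}{(1+t^2)(1+t'^2)}\,\d\nu\,\d\nu \ = \ 2(\mu_1^2-\mu_2^2) .
\end{align*}
Both vanish to second order under \eqref{eq:pq}. Therefore the first \emph{and} second derivatives of $J_w$ may be computed with $(p,q)$ held fixed.

Let $E(z):=\int\log(1+zt)\,\nu(\d t)$. Then $E'(z)$ is the integral of $t\mapsto(1+t^2)/(1+zt)$ with respect to $t(1+t^2)^{-1}\nu(\d t)$. By \eqref{eq:pq}, this measure annihilates affine functions. Subtracting the affine interpolant at $t=-p,-q$ leaves the integrand
\[
	\frac{(1+z^2)(t+p)(t+q)}{(1-pz)(1-qz)(1+zt)} .
\]
Consequently,
\begin{equation}
\label{eq:u}
	u \ = \ \chi zE'(z) \ = \ \chi\int\frac{zt}{1+zt}\,\nu(\d t) .
\end{equation}
Since $Dz=-\chi z$ by \eqref{eq:y}, this proves \eqref{eq:DJ}. It also shows that $\partial_wJ_w=2E(z_1)\ge0$. Next,
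\[
	\frac u\sigma \ = \ \frac r{q^2}\,(z+q)\,\frac{1-qz}{1-pz}\,\sum_jw_jc_jz_j\,\frac{z+q}{1+zz_j}
\]
is increasing in $z$, because $qz_j<1$. Hence $\partial_i\partial_jJ_w\ge0$.

By \eqref{eq:edge} and the last display, $J_w$ and its gradient tend to zero at the boundary of $\TT_w$. This gives differentiability and the monotonicity properties on all of $(0,1]^m$, and $J_w\ge J_w(\mathbf1)=0$. Finally, $J_w(\bx)\ge J_w(x_1,1,\ldots,1)$. For small $x_1$, the latter is a strictly decreasing convex function of $\log y_1$ by \eqref{eq:DJ}, so it tends to $\infty$ as $x_1\to0$.
\end{proof}

\begin{Lemma}
\label{lem:HJ}
If $\bx\notin\TT_w$, then for all $x\in(0,1)$,
\[
	u^2+\bigl((a+b_w)x-a\bigr)u+\sigma\sum_jw_j\frac{u-u_j}{x-x_j} \ = \ 0 ,
\]
where the quotient is a derivative if $x=x_j$.
\end{Lemma}

\begin{proof}[\bf Proof]
By continuity we may assume that the $x_j$ are distinct and less than $1$. View $u$ as a rational function of $z$, and put $u^*(z):=u(-1/z)$. The points $z$ and $-1/z$ give the same $x$, so $u+u^*$ and $uu^*$ are rational functions of $x$. From \eqref{eq:u} and $y(z)-y(t)=-r(z-t)(1+zt)/(zt)$ we obtain
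\begin{equation}
\label{eq:sum}
	u+u^* \ = \ -y\int\frac{\nu(\d t)}{y-y(t)}
	\ = \ a-(a+b_w)x-\sigma\sum_j\frac{w_j}{x-x_j} .
\end{equation}
The function $u$ vanishes at $z=-p$ and $z=0$, where $x=0$ and $x=1$. Its only poles are simple ones at $z=1/q$ and $z=-1/z_j$, where $x=\infty$ and $x=x_j$. So $uu^*/\sigma$ vanishes at $x=\infty$, and its only poles are simple ones at the $x_j$. By \eqref{eq:sum} their residues are $-w_ju_j$. Hence $uu^*=-\sigma\sum_jw_ju_j/(x-x_j)$. Now multiply \eqref{eq:sum} by $u$.
\end{proof}

\begin{proof}[\bf Proof of Remark~\ref{rem:scalar}]
If $x_j<\bar x$, then $\bx\notin\TT$. Since $u$ is positive and decreasing in $x$, Lemma~\ref{lem:HJ} gives $u_j\ge a-(a+b)x_j$. The right-hand side equals $-(a+b)D_jK(\bar x,x_j)$. Now raise these coordinates to $\bar x$ one at a time and use \eqref{eq:DJ}.
\end{proof}

Let $\Omega:=\{\bx\in(0,1]^m:x_1=\min_jx_j\}$. For $\bx\in\Omega\setminus\TT_w$ we have $z_1=\max_jz_j>0$, and a termwise comparison shows that $N_j=N(z_j)$ satisfies
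\begin{equation}
\label{ineq:N}
	\frac{z_j}{z_1} \ \le \ \frac{N_j}{N_1} \ \le \ \frac{z_j(1+z_1^2)}{z_1(1+z_1z_j)} .
\end{equation}
The next lemma bounds $J_w$ in terms of
\[
	M \ := \ \frac{(1+z_1^2)^2N_1^2}{z_1^2(1+pq)(1-pz_1)} .
\]

\begin{Lemma}
\label{lem:M}
For $\bx\in\Omega\setminus\TT_w$, let $\bx^o$ be the point given by \eqref{eq:s} with
\[
	s_0:=\frac{p-q}{q(1+p^2)} , \qquad s_j:=\frac{z_j(1-qz_j)}{q(1+z_j^2)} .
\]
Then $as_0+\sum_jw_js_j=b_o$, $\bx^o\ge\bx$, and
\[
	J_w(\bx) \ \le \ \sum_j|\partial_jJ_w(\bx)|\,(x_j^o-x_j) \ \le \ 4M .
\]
\end{Lemma}

\begin{proof}[\bf Proof]
The first claim is the equation $\mu_1-q\mu_2=0$, so $\bx^o\in\TT_w$. By \eqref{def:z},
\[
	1-x_j^o=(1-x_j)\Bigl(\frac{1-qz_j}{1+pq}\Bigr)^2 ,
	\quad\text{whence}\quad
	0\le x_j^o-x_j\le(1-x_j)\frac{2q(z_j+p)}{1+pq} .
\]
By Lemma~\ref{lem:derivatives}, $J_w$ is convex along the segment from $\bx$ to $\bx^o$. This gives the first inequality. Since
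\begin{equation}
\label{eq:grad}
	(1-x_j)\,|\partial_jJ_w| \ = \ \frac{2w_ju_j}{x_j} \ = \ \frac{2w_j(z_j+q)N_j}{q(1-pz_j)} ,
\end{equation}
the sum is at most $4(1+z_1^2)[(1+pq)(1-pz_1)]^{-1}\sum_jw_jc_jN_j$. By \eqref{ineq:N}, this is at most $4M$.
\end{proof}

We turn to $F$. Define the operator
\[
	LG \ := \ D_1^2G+\bigl((a+b)x_1-a\bigr)D_1G+\frac{\sigma_1}2\sum_{j\ge2}\frac{D_1G-D_jG}{x_1-x_j} .
\]
If $G$ is smooth and symmetric, $LG$ extends continuously to points with $x_j=x_1$.

\begin{Lemma}
\label{lem:F}
{\rm(i)} $F$ is positive, continuous and log-concave on $(0,1]^m$, and $F\to0$ as $\min_jx_j\to0$. On $(0,1)^m$ it is smooth, and $LF=0$.

\noindent{\rm(ii)} For $\bx\in(0,1)^m$ and $Y:=\mathrm{diag}(y_1,\ldots,y_m)$, $F(\bx)=P(W_1\le Y^{1/2}W_2Y^{1/2})$.

\noindent{\rm(iii)} If \eqref{eq:s} holds with $as_0+\frac12\sum_{j\ge1}s_j\le b_o-1/4$, then $F(\bx)\ge1/e$.
\end{Lemma}

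\begin{proof}[\bf Proof]
(i) Let $d:=(m+1)/2\le b$, $W:=W_1+W_2$ and $U:=W^{-1/2}Z_1$, so $\bB=UU^\top$. A change of variables in the density of $(Z_1,W_2)$ shows that $U$ is independent of $W$, with density proportional to $\det(I-UU^\top)^{b-d}$ on $\{UU^\top<I\}$. This density is log-concave, and $\{(U,X):UU^\top\le X\}$ is convex. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). So $P(\bB\le X)$ is positive and log-concave, hence continuous, in $X>0$. Moreover, $F(\bx)\le P(\bB_{jj}\le x_j)$ for every $j$.

For $0<X<I$, the substitution $U=X^{1/2}U'$ shows that $B_{a,b}(X)/\det(X)^a$ is a constant multiple of
\[
	Q \ := \ \Ex\det(I-X\bB')^{b-d} \ = \ {}_2F_1(a,d-b;a+d;X) ,
\]
where $\bB'$ is a beta matrix with parameters $(a,d)$. For $n_1\ge m$ this is due to Constantine~(1963). For arbitrary $n_1$, recall that the zonal polynomials satisfy $\Ex C_\pi(W_1/2)=(a)_\pi C_\pi(I)$. Independence of $U$ and $W$ and orthogonal invariance then give $\Ex C_\pi(X\bB')=C_\pi(X)(a)_\pi/(a+d)_\pi$, and the formula follows from the zonal expansion of the determinant.

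By Muirhead (1982, Theorem~7.5.5), this hypergeometric function solves
\[
	\sigma_1\partial_1^2Q+\bigl(a+1-(a-b+2)x_1\bigr)\partial_1Q
	+\frac12\sum_{j\ge2}\frac{D_1Q-D_jQ}{x_1-x_j} \ = \ a(d-b)Q .
\]
Substituting $D_j\log Q=D_j\log F-a(1-x_j)$ turns this into $LF=0$.

(ii) The inequality $\bB\le\mathrm{diag}(\bx)$ is equivalent to $\bB(I-\bB)^{-1}\le Y$. The matrices $\bB(I-\bB)^{-1}$ and $W_2^{-1/2}W_1W_2^{-1/2}$ have equal eigenvalues and orthogonally invariant laws, hence equal laws. So $F(\bx)=P(\|TZ_1\|\le1)$ with $T:=Y^{-1/2}W_2^{-1/2}$. Given $T$, the law of $\|TZ_1\|$ depends only on the singular values of $T$. Replacing $T$ with $T^\top$ proves the claim.

(iii) By continuity we may assume that all $x_j<1$. By (ii), $F(\bx)=P(\Theta\le0)$, where
\begin{align*}
	\Theta \ &:= \ \max_{v^\top Yv=1}\Bigl(|Z_1^\top v|-\sqrt{v^\top Y^{1/2}W_2Y^{1/2}v}\Bigr) \\
	&\phantom{:}= \ \max_{v,f}\,\min_{f'}\,\bigl(v^\top Z_1f+v^\top Y^{1/2}Z_2f'\bigr)
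\end{align*}
with unit vectors $f,f'$. The variable $\Theta$ is a convex function of $(Z_1,W_2)$, which has a log-concave density. So its distribution function $H$ is log-concave, and Jensen's inequality gives $\log H(\Ex\Theta)\ge\Ex\log H(\Theta)\ge-1$. It remains to show that $\Ex\Theta\le0$.

We use Gordon's (1985, Theorem~1.4) comparison theorem. For a centered Gaussian process indexed by pairs $(i,j)$, the expectation of its $\max_i\min_j$ does not decrease if the variances of increments with equal $i$ are kept and the others are increased. With independent standard Gaussian vectors $g_1,g_2,h_1,h_2$, compare the above process with
\[
	g_1^\top v+|v|\,h_1^\top f+g_2^\top Y^{1/2}v+h_2^\top f' .
\]
The hypotheses hold because, for any vectors $v,\tilde v$ and unit vectors $f,\tilde f$,
\begin{multline*}
	|v-\tilde v|^2+\bigl||v|f-|\tilde v|\tilde f\bigr|^2-\|vf^\top-\tilde v\tilde f^\top\|_{\rm F}^2 \\
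	= \ (|v|-|\tilde v|)^2+2(|v||\tilde v|-v^\top\tilde v)(1-f^\top\tilde f) \ \ge \ 0 ,
\end{multline*}
with equality if $v=\tilde v$.

Let $g:=g_1+Y^{1/2}g_2$ and $Y':=Y-I/s_0$. By \eqref{eq:s}, $Y'>0$ and $(1+y_j)/(y_j-1/s_0)=1+s_j$. Since $v^\top Y'v+|v|^2/s_0=1$, the Cauchy--Schwarz inequality gives
\begin{align*}
	\Ex\Theta \ &\le \ \Ex\bigl(g^\top Y'^{-1}g+s_0|h_1|^2\bigr)^{1/2}-\Ex|h_2| \\
	&\le \ \Bigl(m+\sum_{j\ge1}s_j+n_1s_0\Bigr)^{1/2}-\Ex|h_2|
	\ \le \ \sqrt{n_2-1/2}-\Ex|h_2| \ \le \ 0 .
\end{align*}
The last step is Watson's (1959) inequality $\Gamma(t+1)/\Gamma(t+1/2)\ge\sqrt{t+1/4}$ with $t=(n_2-1)/2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let $G$ be a positive multiple of $\exp(-\kappa J_w)$, where $\kappa>0$ and $w=1/(2+2\veps)$ with $0\le\veps\le1$. Combining \eqref{eq:DJ} with Lemma~\ref{lem:HJ} at $x=x_1$ shows that outside of $\TT_w$,
\begin{align}
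\label{eq:LG}
	\frac{LG}{2w\kappa G} \ = \ &(2w\kappa-1)u_1^2+(1-w)(Du)_1-\frac{w\chi_1^2z_1^2}{(1+z_1^2)^2} \\
\nonumber
	&+ \ (b-b_w)x_1u_1+\veps\,\sigma_1\sum_{j\ge2}\frac{w_ju_j}{x_j-x_1} .
\end{align}
For $\veps>0$ we require here that $x_j\ne x_1$ for $j\ge2$. For $\veps=0$ the second line is absent. We shall also use the barrier $R(\bx):=\sum_j\log(1-x_j)$. Since $D_jR=-x_j$, the function $LR$ is bounded.

\medskip\noindent
\emph{Step 1: The upper bound for $F$.}
Let $\veps=0$, $\kappa<1$ and $G:=e^{-\kappa J}$. By \eqref{eq:LG}, $LG\le-\kappa(1-\kappa)u_1^2G$ outside of $\TT$. Suppose that $F>G$ somewhere. For small $\delta>0$, the symmetric function $\Psi:=F-G+\delta R$ attains its maximum at some $\bx^\delta\in\Omega\cap(0,1)^m$, and this maximum stays above a positive constant as $\delta\to0$. Along a subsequence, $\bx^\delta$ converges to a point of $\Omega$ at which $F>G$. This point lies outside of $\TT$, so $u_1^2G$ has a positive limit.

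At $\bx^\delta$, the gradient of $\Psi$ vanishes and its Hessian is negative semidefinite. Hence $L\Psi\le0$. Indeed, in case of $x_j=x_1$, the corresponding difference quotient in $L\Psi$ equals $\sigma_1(\partial_1-\partial_j)^2\Psi/2\le0$. Thus $LG\ge\delta LR\to0$, a contradiction. So $F\le e^{-\kappa J}$, and we let $\kappa\uparrow1$.

\medskip\noindent
\emph{Step 2: Subsolutions.}
Let $\veps>0$ and $\bx\notin\TT_w$ with $x_1<x_j<1$ for $j\ge2$. In this step we drop the subscript $1$ of $z,u,N,\chi$, and we put
\[
	\varrho:=\frac{1-pz}{(1+z^2)N} , \qquad
	\Lambda:=\frac{(1-pz)(1-qz)}{z^2(z+p)(z+q)} .
\]
Then $\chi/u=(1-qz)\varrho$. Since $zN'(z)\le N$, we have $z\,\d\log u/\d z\le2/(1-qz)$. Consequently,
\[
	-(Du)_1 \ \le \ 2\varrho u^2 , \qquad
	\frac{\chi^2z^2}{(1+z^2)^2} \ \le \ z^2\varrho^2u^2 \ \le \ \frac{u^2}M .
\]
Next, $1+y_j=r(z_j+q)(1-qz_j)/(qz_j)$ and $y_j-y_1\le r(1+zz_j)/z_j$. Together with \eqref{ineq:N} this gives
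\[
	\frac{\sigma_1u_j}{x_j-x_1} \ = \ \frac{x_1(1+y_j)u_j}{y_j-y_1}
	\ \ge \ \frac{x_1c_jN_j}{pq(1+zz_j)}
	\ \ge \ \frac{x_1N}{pqz^2}\,c_j\frac{zz_j}{1+zz_j} .
\]
Since $x_1N^2/(pqz^2)=\Lambda u^2$, summation yields
\[
	\sigma_1\sum_{j\ge2}\frac{w_ju_j}{x_j-x_1}
	\ \ge \ \Lambda u^2\Bigl(1-\frac{wc_1z^2}{(1+z^2)N}\Bigr)
	\ \ge \ (\Lambda-w\varrho)u^2 .
\]
Moreover,
\[
	\varrho^2M \ = \ \frac{1-pz}{z^2(1+pq)} \ \le \ 4(1+\Lambda) .
\]
Indeed, the middle term is at most $4$ if $z\ge1/2$ or $qz\ge1/2$. Otherwise, $pz<1$ implies $(z+p)(z+q)\le2(1+pq)$, and the middle term is at most $4\Lambda$. It follows that $2\varrho\le\veps(1+\Lambda)+4/(\veps M)$.

Let $c_o\in(0,1]$ be a universal constant, to be fixed in Step~4, and choose
\[
	\kappa=\kappa_\veps:=(1+\veps)(1+k\veps) , \qquad k:=2+5/c_o .
\]
Then $2w\kappa-1=k\veps$, and \eqref{eq:LG} leads to
\begin{equation}
\label{ineq:sub}
	\frac{LG}{2w\kappa Gu_1^2} \ \ge \ \veps(k+\Lambda)-2\varrho-\frac1M
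	\ \ge \ (k-1)\veps-\frac5{\veps M} \ \ge \ \veps
	\quad\text{if} \ M\ge\frac{c_o}{\veps^2} .
\end{equation}

\medskip\noindent
\emph{Step 3: Localization.}
Let $\mathcal K_\veps$ consist of all $\bx\in\Omega$ such that $\bx\in\TT_w$ or $M\le c_o/\veps^2$. By Lemma~\ref{lem:M}, $J_w\le4/\veps^2$ on this relatively closed set. So it is compact by Lemma~\ref{lem:derivatives}. We claim that
\[
	\Delta_\veps \ := \ \sup_\Omega\,(-\log F-\kappa_\veps J_w)
\]
is attained in $\mathcal K_\veps$. Let $\Delta$ be the maximum over $\mathcal K_\veps$, and put $G:=\exp(-\Delta-\kappa_\veps J_w)$. Then $G\le F$ on $\mathcal K_\veps$, and $G\to0$ as $x_1\to0$.

Suppose that $G>F$ somewhere in $\Omega$. As in Step~1, $G-F+\delta R$ has maximizers $\bx^\delta$ in $\Omega\cap(0,1)^m$ which converge, along a subsequence, to a point of $\Omega\setminus\mathcal K_\veps$. A tie $x_j^\delta=x_1^\delta$ with $j\ge2$ is impossible. Indeed, moving in the direction $\partial_j-\partial_1$ stays in $\Omega$, the derivatives of $F$ and $R$ in this direction vanish by symmetry, and that of $G$ equals $\kappa_\veps G(1-2w)u_1/\sigma_1>0$. So $\bx^\delta$ is an interior maximum, and $LG\le-\delta LR\to0$. This contradicts \eqref{ineq:sub} and proves the claim.

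\medskip\noindent
\emph{Step 4: $\Delta_1\le C$.}
Here $w=1/4$. Let $\bx\in\mathcal K_1$ attain $\Delta_1$. Consider any $\tilde\bx\in(0,1]^m$ with $\tilde\bx\ge\bx$ such that $\bx^t:=\bx-t(\tilde\bx-\bx)\in\Omega$ for small $t>0$. Log-concavity of $F$ and maximality of $\bx$ give
\[
	\log\frac{F(\tilde\bx)}{F(\bx)} \ \le \ \frac1t\log\frac{F(\bx)}{F(\bx^t)}
	\ \le \ \kappa_1\,\frac{J_w(\bx^t)-J_w(\bx)}t .
\]
Letting $t\downarrow0$, we obtain
\begin{equation}
\label{ineq:base}
	\Delta_1 \ \le \ -\log F(\bx) \ \le \ -\log F(\tilde\bx)+\kappa_1\sum_j|\partial_jJ_w(\bx)|\,(\tilde x_j-x_j) .
\end{equation}
If $\bx\in\TT_w$, the choice $\tilde\bx=\mathbf1$ gives $\Delta_1\le0$. So assume that $\bx\notin\TT_w$ and $M\le c_o$.

We first show that $p,z_1\le1/2$ if $c_o$ is small. The sum $M_o:=\sum_jw_jc_jz_j$ is at most $(1+z_1^2)N_1/z_1$, so $M_o^2\le c_o(1+pq)$. By \eqref{eq:Salpha}, $b_opq=\sum_jw_j(c_j-pq)$, where $c_j-pq=z_j[z_j+p+q(1-pz_j)]/(1+z_j^2)$. This and the equation $\mu_2+q\mu_1=0$ give
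\begin{equation}
\label{ineq:sums}
	\frac{b_opq}2\le\sum_jw_j\frac{z_j(z_j+p)}{1+z_j^2}\le b_opq , \qquad
	\sum_jw_j\frac{z_j(z_j+q)}{1+z_j^2}=\frac{ap(p-q)}{1+p^2} .
\end{equation}
Since $a,b_o\ge1/2$, it follows that
\[
	\sqrt{c_o(1+pq)} \ \ge \ M_o \ \ge \
	\max\Bigl\{\frac{pq^2}4 , \ \frac{p^2(p-q)}{2(1+p^2)} , \ \frac{z_1^3}{4(1+z_1^2)}\Bigr\} .
\]
The first bound and $p>q$ imply $q^6/(1+q^2)\le16c_o$. Thus for a sufficiently small universal $c_o$, the three bounds yield in turn $q\le1/4$, $p\le1/2$ and $z_1\le1/2$. We fix such a $c_o$. Then also $N_j\le M_oz_j\le2z_j$.

Now take $s_0,\ldots,s_m$ and $\bx^o$ from Lemma~\ref{lem:M}. Put $\eta:=1/(4b_o-1)$, so $\eta\le1/(2b_o)\le1$. Let $\eta_1:=1+2\eta$ and $\eta_j:=\eta$ for $j\ne1$. Define $\tilde\bx$ by \eqref{eq:s} with $\tilde s_j:=s_j/(1+\eta_j)$ for $0\le j\le m$. Then
\[
	a\tilde s_0+\frac12\sum_{j\ge1}\tilde s_j \ = \ \frac{b_o}{1+\eta} \ = \ b_o-\frac14 ,
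\]
so $F(\tilde\bx)\ge1/e$ by Lemma~\ref{lem:F}(iii). Moreover, $\tilde\bx\ge\bx^o$, and $\tilde x_1\ge\tilde x_j$ whenever $x_j=x_1$. Hence \eqref{ineq:base} applies. Finally,
\begin{align*}
	\tilde x_j-x_j^o \ &\le \ (1-x_j)\Bigl(\frac\eta{1+s_0}+\frac{\eta_j}{1+s_j}\Bigr) \\
	&= \ (1-x_j)\,q\,\Bigl(\frac{\eta(1+p^2)}{p(1+pq)}+\frac{\eta_j(1+z_j^2)}{z_j+q}\Bigr) .
\end{align*}
With Lemma~\ref{lem:M}, \eqref{eq:grad} and \eqref{ineq:sums}, this shows that the sum in \eqref{ineq:base} is at most
\[
	4M+C\eta\sum_jw_j\frac{z_j(z_j+p)}p+C\eta_1z_1 \ \le \ C+C\eta b_oq \ \le \ C .
\]
Hence $\Delta_1\le C$.

\medskip\noindent
\emph{Step 5: Iteration.}
Let $\veps\le1/2$, and let $\bx\in\mathcal K_\veps$ attain $\Delta_\veps$. The weight belonging to $2\veps$ is smaller than $w$, and $J_w$ is nondecreasing in $w$. Therefore $-\log F(\bx)\le\Delta_{2\veps}+\kappa_{2\veps}J_w(\bx)$, and
\[
	\Delta_\veps \ \le \ \Delta_{2\veps}+(\kappa_{2\veps}-\kappa_\veps)\,\frac4{\veps^2}
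	\ \le \ \Delta_{2\veps}+\frac C\veps .
\]
With Step~4 this gives $\Delta_\veps\le C/\veps$ for $\veps=1,1/2,1/4,\ldots$. Since $J_w\le J$,
\[
	-\log F \ \le \ (1+C\veps)J+C/\veps
\]
on $\Omega$, and by symmetry on $(0,1]^m$. For a given $\bx$, choose $\veps$ in this sequence such that $1/\veps\le\sqrt{1+J(\bx)}<2/\veps$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:Roy}]
The event in question is $\{V_1\le\ell V_2\}$. After a simultaneous congruence we have $\Sigma_1=I$ and $\ell\Sigma_2=\mathrm{diag}(\ell/\lambda_j)=Y$. Now apply Lemma~\ref{lem:F}(ii) and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:Wishart}]
Let $n_1=n$, $x_j:=\ell/(2b\lambda_j)$ and $b\to\infty$. Since $2b\bB$ converges to $W_1$ in distribution, $F(\bx)\to P(\lambda_{\max}(V)\le\ell)$.

In the proof of Lemma~\ref{lem:pq}, $\tau(x_j,\alpha,\gamma)$ converges locally uniformly to the largest root of $(\alpha-\tau)(\tau+\gamma)=\ell\tau/(2\lambda_j)$. The saddle points stay bounded, because $\gamma\le m/2$ and $S(\alpha,0)\le a\gamma$. Their limits are saddle points of the limiting function on $[0,\infty)^2$. The arguments of that proof apply to this function too. Its saddle value vanishes if and only if $\ell\ge\ell_*$. Otherwise it has a unique saddle point, which is its only interior critical point.

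Hence for $\ell<\ell_*$ we get $p\to\sqrt{\gamma/\alpha}$ and $2bq\to h:=2\sqrt{\alpha\gamma}$, where $(\alpha,\gamma)$ is this saddle point. In the limit, \eqref{eq:y}, \eqref{eq:pq} and \eqref{def:J} become the formulae in the corollary. The inequalities of Theorem~\ref{thm:main} pass to the limit because $C$ is universal.
\end{proof}

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baik, J., Buckingham, R. and DiFranco, J. (2008). Asymptotics of Tracy--Widom distributions and the total integral of a Painlev\'e~II function. \textsl{Comm. Math. Phys.} \textbf{280}, 463--497.

Baslingker, J., Basu, R., Bhattacharjee, S. and Krishnapur, M. (2024). Optimal tail estimates in $\beta$-ensembles and applications to last passage percolation. arXiv:2405.12215.

Borot, G., Eynard, B., Majumdar, S.N. and Nadal, C. (2011). Large deviations of the maximal eigenvalue of random matrices. \textsl{J. Stat. Mech.}, P11024.

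Br\'ezin, E. and Gross, D.J. (1980). The external field problem in the large $N$ limit of QCD. \textsl{Phys. Lett. B} \textbf{97}, 120--124.

Butler, R.W. and Wood, A.T.A. (2002). Laplace approximations for hypergeometric functions with matrix argument. \textsl{Ann. Statist.} \textbf{30}, 1155--1177.

Chekhov, L. and Makeenko, Yu. (1992). A hint on the external field problem for matrix models. \textsl{Phys. Lett. B} \textbf{278}, 271--278.

Constantine, A.G. (1963). Some non-central distribution problems in multivariate analysis. \textsl{Ann. Math. Statist.} \textbf{34}, 1270--1285.

D\"umbgen, L. (1998). New goodness-of-fit tests and their application to nonparametric confidence sets. \textsl{Ann. Statist.} \textbf{26}, 288--314.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \textsl{Israel J. Math.} \textbf{50}, 265--289.

Guionnet, A. and Zeitouni, O. (2002). Large deviations asymptotics for spherical integrals. \textsl{J. Funct. Anal.} \textbf{188}, 461--515.

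Hashiguchi, H., Takayama, N. and Takemura, A. (2018). Distribution of the ratio of two Wishart matrices and cumulative probability evaluation by the holonomic gradient method. \textsl{J. Multivariate Anal.} \textbf{165}, 270--278.

Henzi, A. and D\"umbgen, L. (2023). Various new inequalities for beta distributions. arXiv:2202.06718, Version~9.

Johnstone, I.M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \textsl{Ann. Statist.} \textbf{29}, 295--327.

Ledoux, M. and Rider, B. (2010). Small deviations for beta ensembles. \textsl{Electron. J. Probab.} \textbf{15}, 1319--1343.

Lee, J.O. and Schnelli, K. (2016). Tracy--Widom distribution for the largest eigenvalue of real sample covariance matrices with general population. \textsl{Ann. Appl. Probab.} \textbf{26}, 3786--3839.

Muirhead, R.J. (1982). \textsl{Aspects of Multivariate Statistical Theory}. Wiley, New York.

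Perrault, P. (2025). Sharper perturbed-Kullback--Leibler exponential tail bounds for beta and Dirichlet distributions. arXiv:2508.07991.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \textsl{Acta Sci. Math. (Szeged)} \textbf{34}, 335--343.

Vivo, P., Majumdar, S.N. and Bohigas, O. (2007). Large deviations of the maximum eigenvalue in Wishart random matrices. \textsl{J. Phys. A} \textbf{40}, 4317--4337.

Wang, S. and Zeng, Q. (2026). Lower tail large deviations of the extreme eigenvalue of beta-ensembles. arXiv:2611.41242.

Watson, G.N. (1959). A note on gamma functions. \textsl{Edinburgh Math. Notes} \textbf{42}, 7--9.
\par}

\end{document}
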